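# Exact tolerance conditions and minimum norm convergence for dual norm based iterative regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung, Resmerita and Vese applied an inexact proximal point method with squared norm penalty to linear ill-posed equations in the dual of a separable Banach space. They showed that a discrepancy principle yields weak\* approximations of solutions if the tolerances satisfy $\sum k\varepsilon_k<\infty$. We determine the necessary and sufficient condition. Let $\theta_n=n\sum_{n/2\le k\le n}\varepsilon_k/(n-k+1)$. The method is stable on their whole class of problems if and only if $\sum\varepsilon_k<\infty$ and $\{\theta_n\}$ is bounded.

For fidelity terms obeying a reflection inequality, and with zero initial subgradient, summability can be dropped. On this class, $\theta_n\to0$ is necessary and sufficient for a stronger conclusion: up to the tolerance of the last step, the reconstructions approach the minimum norm solutions in Bregman distance, and their norms converge. The inequality holds for all powers $q\ge1$ of norms. It also holds for the Kullback–Leibler divergence when the operator is smoothing and the exact data are bounded away from zero. In the latter case we obtain, up to the last tolerance, the rate known for quadratic fidelity under a variational source condition. For this we stop at the first crossing of the discrepancy level, and we need tolerances with $O(1/n)$ tails and a lower bound on the computed intensities, which is automatic for small regularization parameters.

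**Key words:** proximal point method, iterative regularization, inexact Bregman distance, discrepancy principle, minimum norm solution, Poisson noise.

## 1 Introduction

Bregman iteration was introduced in image restoration by Osher et al. [17] for quadratic fidelity terms. He et al. [11] treated the $L^1$ fidelity by means of decreasing parameters. General convex fidelities with exact steps are surveyed by Benning and Burger [1].

Iusem and Resmerita [12] proposed a version in which the $k$-th step has a tolerance $\varepsilon_k>0$, and which is well defined in nonreflexive spaces such as $BV(\Omega)$. Jung, Resmerita and Vese [15] applied it to ill-posed equations with a general convex fidelity. Their main result [15, Proposition 3.2] assumes $\sum k\varepsilon_k<\infty$. It states that the iterates selected by a discrepancy principle are bounded and that, if the stopping index tends to infinity, their weak\* cluster points solve the equation. It does not identify these solutions, and it gives neither convergence of the norms nor a rate.

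More is known under stronger hypotheses. For exact steps and a squared Hilbert norm as fidelity, Frick and Scherzer [9] and Frick et al. [8] studied convergence to penalty minimizing solutions. Rates in that setting are due to Burger et al. [4] and, under variational source conditions, to Frick and Grasmair [7]. Jin and Zhong [14] proved strong convergence for uniformly convex penalties and uniformly smooth data spaces. Jin [13] admitted summable tolerances in a Landweber–Kaczmarz method with a $p$-convex penalty on a reflexive space. Le et al. [16] admitted nonsummable errors in the proximal point method by adding a strongly monotone term to the operator. None of these results covers the method of [15] on $BV(\Omega)$ with the Laplace or Poisson fidelity.

For Poisson data, rates are available for Tikhonov regularization [20] and for a dual Bregman method [3]. Rates for a fixed number of Bregman steps with general fidelity are given in [19]. We know of no rate for the primal Kullback–Leibler iteration stopped by the discrepancy principle.

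Here we keep the algorithm of [15] unchanged and characterize the tolerance sequences for which it works. Under a reflection inequality for the fidelity we also show that it selects minimum norm solutions, without any uniform convexity or smoothness. For nonincreasing tolerances, the exact condition for this is $\varepsilon_k=o(1/(k\log k))$ with the stopping rule of [15], and $\varepsilon_k=o(1/k)$ if one stops at the first crossing. Both admit nonsummable sequences, whereas [15] excludes even $\varepsilon_k=k^{-2}$.

We use several ideas from elsewhere. Lemma 2.3 adapts the suffix averaging argument of Shamir and Zhang [18]; see [5] for recent sharp bounds of this type for stochastic methods. One of our counterexamples adapts the construction of Harvey et al. [10]. Reflection at a minimizer goes back to Bruck's theorem on even functionals [2]. Comparison with an approximate dual solution, used for the rate, is as in [7].

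Section 2 recalls the method and gives two basic estimates. Section 3 states the main theorem and proves sufficiency. Section 4 treats the Gaussian, Laplace and Poisson models, and Section 5 proves necessity.

## 2 Preliminaries

Let $X$ be the dual of a separable Banach space, with the dual norm, and let $h(u)=\frac12\|u\|^2$. For $\xi\in X^*$ and $v\in X$ put
$$\Phi(\xi,v)=\tfrac12\|v\|^2+\tfrac12\|\xi\|^2-\langle\xi,v\rangle\ \ge\ \tfrac12(\|\xi\|-\|v\|)^2. \tag{1}$$
The $\varepsilon$-duality mapping is $J_\varepsilon(u)=\{\xi:\Phi(\xi,u)\le\varepsilon\}$. It is the $\varepsilon$-subdifferential of $h$ at $u$. Let $g:X\to[0,\infty]$ be proper, convex and lower semicontinuous, let $\lambda>0$, and let $\varepsilon_k>0$ for $k\ge1$.

**Algorithm 2.1** ([12], [15]). Take $\xi_0\in X^*$. For $k\ge1$, determine $u_k$ and $\xi_k$ such that
$$\xi_k\in J_{\varepsilon_k}(u_k),\qquad \eta_k:=\lambda(\xi_{k-1}-\xi_k)\in\partial g(u_k). \tag{2}$$

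Each step has a solution [12]. Adding the two subgradient inequalities in (2) shows that $u_k$ minimizes $g+\lambda(h-\langle\xi_{k-1},\cdot\rangle)$ up to $\lambda\varepsilon_k$, as required in [15]. The solution need not be unique, and we call any sequence satisfying (2) a *run*. Dividing $g$ by $\lambda$, we assume $\lambda=1$ unless stated otherwise. We write $g_k=g(u_k)$.

The inexact Bregman distance is $D^{\varepsilon_k}(v,u_k)=h(v)-h(u_k)-\langle\xi_k,v-u_k\rangle+\varepsilon_k$. It equals $\Phi(\xi_k,v)-\Phi(\xi_k,u_k)+\varepsilon_k$, so
$$0\le\Phi(\xi_k,v)\le D^{\varepsilon_k}(v,u_k)\le\Phi(\xi_k,v)+\varepsilon_k. \tag{3}$$

We measure the tolerances by
$$\sigma_n=\sum_{n/2\le k\le n}\varepsilon_k,\qquad \theta_n=n\sum_{n/2\le k\le n}\frac{\varepsilon_k}{n-k+1}.$$
Clearly $\varepsilon_n\le\sigma_n\le\theta_n\le n\sigma_n\le2\sum_{k\ge n/2}k\varepsilon_k$. Splitting into dyadic blocks gives, for $1\le m<n$ and $\beta>0$,
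$$\sum_{k=m+1}^n\varepsilon_k\le\Big(1+\log_2\frac nm\Big)\sup_{j>m}\sigma_j,\qquad \sum_{k=1}^n\Big(\frac kn\Big)^\beta\varepsilon_k\le\frac{\sup_j\sigma_j}{1-2^{-\beta}}. \tag{4}$$

**Lemma 2.2.** *For $v\in\operatorname{dom}g$ and $k\ge1$,*
$$g_k-g(v)\le\langle\eta_k,u_k-v\rangle\le\Phi(\xi_{k-1},v)-\Phi(\xi_k,v)+\varepsilon_k. \tag{5}$$

*Proof.* The first inequality holds since $\eta_k\in\partial g(u_k)$. For the second, use
$$\Phi(\xi_{k-1},v)-\Phi(\xi_k,v)=\langle\eta_k,u_k-v\rangle+\Phi(\xi_{k-1},u_k)-\Phi(\xi_k,u_k)$$
together with $\Phi(\xi_{k-1},u_k)\ge0$ and $\Phi(\xi_k,u_k)\le\varepsilon_k$. □

**Lemma 2.3.** *For $v\in\operatorname{dom}g$ and $0\le m<n$,*
$$(n-m)(g_n-g(v))\le\Phi(\xi_m,v)+5\sum_{k=m+1}^n\varepsilon_k+2\theta_n. \tag{6}$$

*Proof.* Let $A_j$ be the mean of $g_j,\dots,g_n$. For $1\le j<n$, sum (5) over $j<k\le n$ with $u_j$ in place of $v$. Since $\Phi(\xi_j,u_j)\le\varepsilon_j$, this gives $(n-j)(A_{j+1}-g_j)\le\sum_{k=j}^n\varepsilon_k$. Hence
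$$A_{j+1}-A_j=\frac{A_{j+1}-g_j}{n-j+1}\le\Big(\frac1{n-j}-\frac1{n-j+1}\Big)\sum_{k=j}^n\varepsilon_k .$$
Summing over $m<j<n$, we get
$$g_n-A_{m+1}\le2\sum_{k=m+1}^n\frac{\varepsilon_k}{n-k+1}.$$
After multiplication by $n-m\le n$, the terms with $k\ge n/2$ contribute at most $2\theta_n$, and each other term at most $4\varepsilon_k$. Finally, (5) yields $(n-m)(A_{m+1}-g(v))\le\Phi(\xi_m,v)+\sum_{k=m+1}^n\varepsilon_k$. □

## 3 Regularization of ill-posed operator equations

We consider the equation $Ku=y$ and noisy data $y^\delta$, where $\delta$ ranges over a set of positive numbers accumulating at $0$. Algorithm 2.1 is applied to $g(u)=g^\delta(u)=S(y^\delta,Ku)$, with $\xi_0$ and $\{\varepsilon_k\}$ independent of $\delta$. The following are the hypotheses of [15, Proposition 3.2], with its continuity condition on $K$ included.

**Assumptions (A)**

- $Y$ is a Banach space, $K:X\to Y$ is linear, bounded and sequentially weak\*-to-weak continuous, and $Ku=y$ is solvable.
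- $S\ge0$, and $g^\delta$ is convex and weakly\* lower semicontinuous.
- $S(y^\delta,y)\le r(\delta)$, where $0<r(\delta)\to0$ as $\delta\to0$.
- If $\delta_i\to0$ and $g^{\delta_i}(v_i)\to0$, then $Kv_i\to y$ in norm.

By weak\* compactness there is a solution of minimum norm. We fix one and call it $z$. Our additional hypothesis says that a small residual stays small when it is reflected and stretched.

**Assumption (B).** There are $q\ge1$ and $C_0\ge1$ such that, for all small $\delta$, all $\|d\|\le1$ and all $s\ge1$,
$$S(y^\delta,y-sKd)\le C_0s^q\big(S(y^\delta,y+Kd)+r(\delta)\big)$$
whenever the right-hand side is at most $1$.

Dividing $S$ and $r$ by $\lambda$ preserves (A) and (B), with a different $C_0$. Below, $r=r(\delta)$, and $C$ denotes constants independent of $\delta$ and of the run.

**A posteriori strategy.** Fix $\tau>1$ and put
$$k_*=\sup\{k\ge1:g_k\ge\tau r\},\qquad \hat k=\inf\{k\ge1:g_k<\tau r\},$$
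with $k_*=0$ if the first set is empty. The index $k_*$ is the one of [15], and $\hat k$ is the first crossing. Inexact steps need not decrease the residual, so $\hat k$ can be much smaller than $k_*$. We measure the error by
$$\mathcal E_k=D^{\varepsilon_k}(z,u_k)+|h(u_k)-h(z)|.$$

We call a stopping index $n=n(\delta)$

- *stable* if, as $\delta\to0$, both $nr$ and $\|u_n\|$ stay bounded and every weak\* cluster point of $u_n$ solves $Ku=y$;
- *strictly convergent* if, in addition, $nr\to0$ and $\mathcal E_n\le\varepsilon_n+o(1)$.

The term $\varepsilon_n$ is present even when $u_n=z$. If $n$ is strictly convergent and $\varepsilon_n\to0$, then $\|u_n\|\to\|z\|$, the Bregman distance tends to zero, and every weak\* cluster point is a minimum norm solution.

**Theorem 3.1.** *Fix $\lambda>0$, $\tau>1$ and positive tolerances $\{\varepsilon_k\}$, and let $n=k_*+1$.*

*(a) The index $n$ is stable for all problems satisfying (A) and all runs if and only if $\sum\varepsilon_k<\infty$ and $\sup_j\theta_j<\infty$.*

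*(b) It is stable for all problems satisfying (A), (B) and all runs with $\xi_0=0$ if and only if $\sup_j\theta_j<\infty$.*

*(c) It is strictly convergent for all problems satisfying (A), (B) and all runs with $\xi_0=0$ if and only if $\theta_j\to0$.*

*The same equivalences hold for $n=k_*$ if one considers only families of runs with $k_*\to\infty$.*

The condition $\sum k\varepsilon_k<\infty$ implies summability and $\theta_j\to0$. Thus (a) extends [15, Proposition 3.2] to the largest possible set of tolerances, and passing to $k_*+1$ removes its hypothesis on the growth of $k_*$.

**Theorem 3.2.** *For $n=\hat k$, the conclusions in (a), (b) and (c) hold under the conditions $\sum\varepsilon_k<\infty$, $\sup_j\sigma_j<\infty$ and $\sigma_j\to0$, respectively. The first condition is necessary. The other two are necessary if $\{\varepsilon_k\}$ is nonincreasing.*

For nonincreasing tolerances, the exact conditions under (A), (B) and $\xi_0=0$ are therefore as follows.

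| index | stable | strictly convergent |
|---|---|---|
| $k_*+1$ | $\varepsilon_k=O(1/(k\log k))$ | $\varepsilon_k=o(1/(k\log k))$ |
| $\hat k$ | $\varepsilon_k=O(1/k)$ | $\varepsilon_k=o(1/k)$ |

Write $\Phi_k=\Phi(\xi_k,z)$. Since $g(z)\le r$, summing (5) gives
$$\Phi_n+\sum_{k=m+1}^ng_k\le\Phi_m+\sum_{k=m+1}^n\varepsilon_k+(n-m)r,\qquad 0\le m\le n. \tag{7}$$
By (1), and as long as the tolerances are bounded, a bound on any one of $\Phi_k$, $\|\xi_k\|$, $\|u_k\|$ gives bounds on the other two. The next lemma takes the place of summability.

**Lemma 3.3.** *Assume (A), (B), $\xi_0=0$ and $\sup_j\sigma_j<\infty$. For every $L>0$ there is $C$ such that, for small $\delta$ and $1\le k\le L/r$,*
$$\Phi_k+\|u_k\|\le C,\qquad \langle\xi_k,u_k-z\rangle\le C\big(k(g_k+r)\big)^{1/q}. \tag{8}$$

*Proof.* We first show that, if $\|d\|\le1$, $s\ge1$ and $C_0s^qk\,(g(z+d)+r)\le1$, then
$$s\langle\xi_k,d\rangle\le C+\max_{0\le j<k}\Phi_j-\Phi_k. \tag{9}$$
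Put $w_j=(j/k)^{1/q}$. For $1\le j\le k$, Assumption (B) with $s/w_j$ in place of $s$ gives $g(z-sd/w_j)\le1/j$. Since $\eta_j\in\partial g(u_j)$ and $g_j\ge0$, we have $\langle\eta_j,z-sd/w_j-u_j\rangle\le1/j$. By (5),
$$-s\langle\eta_j,d\rangle\le\frac{w_j}j+w_j(\Phi_{j-1}-\Phi_j+\varepsilon_j).$$
Now sum over $j$ and use $\xi_k=-\sum_{j\le k}\eta_j$. We have $\sum_jw_j/j\le q$, and $\sum_jw_j\varepsilon_j\le C$ by (4). Moreover,
$$\sum_{j=1}^kw_j(\Phi_{j-1}-\Phi_j)=\sum_{j=1}^k(w_j-w_{j-1})\Phi_{j-1}-\Phi_k\le\max_{j<k}\Phi_j-\Phi_k.$$
This proves (9).

Next we prove boundedness. Let $a=1/(4C_0)$, and let $M=\Phi_n$ be the maximum of $\Phi_j$ over $0\le j\le a/r$. We may assume $n\ge1$. With $m=\lfloor n/2\rfloor$, inequality (7) and $\Phi_m\le\Phi_n$ give $\sum_{m<j\le n}g_j\le\sigma_n+a$. Hence some $k\in(m,n]$ satisfies
$$kg_k\le C_1:=2\big(\sup_j\sigma_j+a\big).$$
Inequality (7) between $k$ and $n$ also gives $\Phi_k\ge M-C_1$.

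Put $R=\max\{1,2C_0C_1,\|u_k-z\|\}$ and $d=(u_k-z)/R$. By convexity, $g(z+d)\le g_k/R+r$, and therefore
$$C_0k\,(g(z+d)+r)\le C_0C_1/R+2C_0a\le1.$$
So (9) applies with $s=1$. Together with $\xi_k\in J_{\varepsilon_k}(u_k)$, it yields
$$h(u_k)-h(z)-\varepsilon_k\le\langle\xi_k,u_k-z\rangle\le(C+C_1)R.$$
The left side is quadratic in $\|u_k\|$ and the right side grows at most linearly. Thus $\|u_k\|$, $\Phi_k$ and $M$ are bounded. Inequality (7) with $m=\lfloor a/r\rfloor$, combined with (4), extends the bound to all indices up to $L/r$.

Finally, let $1\le k\le L/r$ be arbitrary, let $R\ge1$ be a uniform bound for $\|u_k-z\|$, and put $\kappa=C_0k(g_k+2r)$. If $\kappa\le1$, apply (9) with $d=(u_k-z)/R$ and $s=\kappa^{-1/q}$ to obtain the second estimate in (8). If $\kappa>1$, that estimate follows from boundedness. □

**Lemma 3.4.** *Assume (A), (B), $\xi_0=0$ and $\sigma_j\to0$. Along a sequence $\delta\to0$, let $n=n(\delta)\ge1$ satisfy $nr\to0$.*

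*i) If $ng_n\to0$, then $\mathcal E_n\le\varepsilon_n+o(1)$.*

*ii) If $n\to\infty$, then $\Phi_n\to0$.*

*Proof.* By definition,
$$\mathcal E_k=\varepsilon_k+\langle\xi_k,u_k-z\rangle+2\big(h(z)-h(u_k)\big)_+ . \tag{10}$$
Suppose that $k=k(\delta)\le1/r$ and $g_k\to0$. Then $u_k$ is bounded by Lemma 3.3, and its weak\* cluster points are solutions by (A). As $z$ has minimum norm and $h$ is weakly\* lower semicontinuous, the last term in (10) tends to zero. Thus
$$\mathcal E_k\le\varepsilon_k+C\big(k(g_k+r)\big)^{1/q}+o(1), \tag{11}$$
which proves i).

For ii), fix $J\ge2$ and let $m=\lfloor n/J\rfloor$. By (4), $\sum_{m<k\le n}\varepsilon_k\to0$. By (7) and (8), $\sum_{m<k\le n}g_k\le C$ for small $\delta$, with $C$ independent of $J$. Since $\sum_{m<k\le n}1/k\to\log J$, some $k\in(m,n]$ satisfies $kg_k\le2C/\log J$. This index tends to infinity, so $g_k\to0$ and $\varepsilon_k\to0$. Now (7), (3) and (11) give
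$$\Phi_n\le\Phi_k+o(1)\le C(\log J)^{-1/q}+o(1).$$
Let $\delta\to0$ and then $J\to\infty$. □

*Proof of sufficiency in Theorems 3.1 and 3.2.* Put $(N,\omega_j)=(k_*,\theta_j)$ for the first theorem and $(N,\omega_j)=(\hat k-1,\sigma_j)$ for the second. In all cases $\{\omega_j\}$ is bounded, so $\sum_{k\le n}\varepsilon_k=O(\log n)$ by (4).

Take $m=0$ in (6), respectively (7). If $g_n\ge\tau r$, respectively $n<\hat k$, we obtain $(\tau-1)nr\le C(1+\log n)$. Hence $N$ is finite. The same two inequalities give
$$(\tau-1)(N-m)r\le\Phi_m+5\sum_{k=m+1}^N\varepsilon_k+2\omega_N,\qquad0\le m<N. \tag{12}$$

We have $g_{N+1}<\tau r\to0$. If $k_*\to\infty$ in Theorem 3.1, then also $g_{k_*}\to0$, by (6) with $m=0$. In view of (A), stability follows once $Nr$ and $u_1,\dots,u_{N+1}$ are bounded.

(a) With $m=0$, (12) gives $Nr\le C$. Then (7) bounds $\Phi_k$ for $k\le N+1$.

(b) Take $m=\lceil1/r\rceil$, so that $\Phi_m\le C$ by Lemma 3.3. If $x=N/m>1$, then (12) and (4) give $(\tau-1)(x-1)\le C(1+\log_2x)$. Hence $Nr\le C$, and Lemma 3.3 bounds the iterates.

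(c) Suppose that $Nr\ge c>0$ along a sequence $\delta\to0$. For each fixed $J$ we have $\sum_{N/J<k\le N}\varepsilon_k\to0$. Choose $J=J(\delta)\to\infty$ so slowly that this remains true and $m=\lfloor N/J\rfloor\to\infty$. By (b), $mr\to0$, so $\Phi_m\to0$ by Lemma 3.4 ii). Then (12) gives $(N-m)r\to0$, a contradiction. Thus $Nr\to0$.

For $n=N+1$ we have $ng_n\le\tau nr\to0$. For $n=k_*\to\infty$, apply (6) with $m=\lfloor n/2\rfloor$ and Lemma 3.4 ii) to get
$$ng_n\le nr+2(\Phi_m+7\theta_n)\to0.$$
In both cases Lemma 3.4 i) completes the proof. □

**A priori strategy.** The same estimates apply to indices chosen in advance.

**Proposition 3.5.** *Assume (A), (B), $\xi_0=0$ and $\sigma_j\to0$. If $n(\delta)\to\infty$ and $n(\delta)r(\delta)\to0$, then $\mathcal E_n\to0$, and all weak\* cluster points of $u_n$ are minimum norm solutions.*

*Proof.* Lemma 3.4 ii) gives $\Phi_n\to0$, and so $\mathcal E_n\to0$ by (1) and (3). By (6) with $m=0$, (4) and $\theta_n/n\le\sigma_n$, we have $g_n\to0$. Now use (A). □

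## 4 Image restoration in the presence of noise

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. The main example is $X=BV(\Omega)$ with $\|u\|=\|u\|_{L^1}+|Du|(\Omega)$. Suppose that the minimum norm solution is unique. Then strict convergence with $\varepsilon_n\to0$ implies
$$u_n\to z\ \text{ in }L^1(\Omega),\qquad |Du_n|(\Omega)\to|Dz|(\Omega).$$
Indeed, weak\* convergence gives the first limit, and convergence of the norms then gives the second.

### 4.1 Gaussian and Laplace noise

Let $S(f,v)=\frac1q\|f-v\|_Y^q$ with $q\ge1$ and $Y$ any Banach space. For $s\ge1$,
$$\|y^\delta-y+sKd\|\le2s\big(\|y^\delta-y-Kd\|+\|y^\delta-y\|\big).$$
Hence (B) holds with $C_0=2^{2q-1}$. In particular, Theorems 3.1 and 3.2 apply in full to the Gaussian ($Y=L^2$, $q=2$) and Laplace ($Y=L^1$, $q=1$) deblurring models, which satisfy (A) by [15, Section 4.1].

### 4.2 Poisson noise

Let $Y=L^1(\Omega)$, $f=y^\delta\ge0$, and
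$$S(f,v)=KL(f,v)=\int_\Omega\Big(f\log\frac fv-f+v\Big)dx,$$
with value $+\infty$ unless $v\ge0$.

**Assumption (P).** The exact data satisfy $\operatorname{ess\,inf}y>0$, the operator $K:X\to L^\infty(\Omega)$ is bounded, and for some $\alpha\in(0,1]$,
$$\|Ku\|_\infty\le C\|Ku\|_2^\alpha\,\|u\|^{1-\alpha}\qquad(u\in X). \tag{13}$$

For convolution with a Lipschitz kernel on $BV(\Omega)$, such as Gaussian blur, (13) holds with $\alpha=1/2$. Indeed, $Ku$ has Lipschitz norm at most $\Lambda=C\|u\|$. Thus $|Ku|\ge\frac12\|Ku\|_\infty$ on a set of measure at least $c(\|Ku\|_\infty/\Lambda)^2$.

The inequality $\log t\le t-1$ gives $\|\sqrt f-\sqrt v\|_2^2\le KL(f,v)$. Hence $\|\sqrt v-\sqrt y\|_2^2\le2(KL(f,v)+r)$, which verifies the last condition in (A). Under (P) it also gives, for $u$ in a bounded set,
$$\|Ku-y\|_2^2\le C\,(g(u)+r). \tag{14}$$

**Proposition 4.1.** *Under (A) and (P), Assumption (B) holds with $q=2/\alpha$.*

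*Proof.* Let $\|d\|\le1$, $s\ge1$ and $G=g(z+d)+r$, and suppose $C_0s^qG\le1$. By (13) and (14),
$$s\|Kd\|_\infty\le CsG^{\alpha/2}\le CC_0^{-\alpha/2}.$$
So for large $C_0$ the function $v=y-sKd$ lies between $y/2$ and $3y/2$. Young's inequality $ft\le f\log(f/y)-f+ye^t$, with $t=\log(y/v)$, gives
$$KL(f,v)=KL(f,y)+\int_\Omega\Big(f\log\frac yv+v-y\Big)dx\le2r+\int_\Omega\frac{(v-y)^2}{v}\,dx.$$
By (14) the right side is at most $Cs^2G\le C_0s^qG$. □

Thus strict convergence needs no lower bound on the computed intensities $Ku_k$. With such a bound we obtain, up to the last tolerance, the rate $\varphi(\delta)$ known for exact steps and quadratic fidelity [7].

**Theorem 4.2.** *Assume (A), (P), $\xi_0=0$, $r(\delta)=\delta^2$ and $\sum_{k\ge n}\varepsilon_k=O(1/n)$. Let $\varphi$ be continuous, concave and strictly increasing with $\varphi(0)=0$, and let $\mathcal D:X\to[0,\infty]$ satisfy*
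$$\mathcal D(u)\le h(u)-h(z)+\varphi(\|Ku-y\|_2)\qquad(u\in X). \tag{15}$$
*Suppose that $Ku_k\ge c_0>0$ for $1\le k\le\hat k$, with $c_0$ independent of $\delta$. Then, for small $\delta$,*
$$\mathcal D(u_{\hat k})+\mathcal E_{\hat k}\le C\big(\varphi(\delta)+\varepsilon_{\hat k}\big),\qquad \hat k\le C\varphi(\delta)/\delta^2 .$$
*Moreover, there is $\lambda_0>0$ such that the lower bound on $Ku_k$ holds automatically whenever $\delta^2\le\lambda\le\lambda_0$.*

The tail condition is weaker than $\sum k\varepsilon_k<\infty$. If $K^*p^\dagger\in\partial h(z)$ with $p^\dagger\in L^2(\Omega)$, then (15) holds with linear $\varphi$ and with $\mathcal D$ the Bregman distance at $z$. The rate is then $O(\delta+\varepsilon_{\hat k})$.

*Proof.* Since $KL$ is positively homogeneous, we may normalize $\lambda=1$ by scaling $K$, $y$ and $f$. This changes only the constants. By the proof of Theorem 3.2(a), the iterates up to $\hat k$ are bounded.

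We first write the iteration as a perturbed Hilbert space iteration. Let $H=L^2(\Omega,y\,dx)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Put
$$Au=Ku/y,\qquad v_k=Ku_k,\qquad e_k=A(u_k-z),\qquad s_k=|e_k|.$$
Split $f=f_1+f_2$ with $f_1=\min\{f,2y\}$. The function $t\log t-t+1$ is at least $(t-1)^2/4$ on $[0,2]$, and at least $(t-1)/3$ for $t\ge2$. Therefore $\|f_1-y\|_2\le C\delta$ and $\|f_2\|_1\le C\delta^2$.

As $v_k\ge c_0$, the function $g$ is Gâteaux differentiable at $u_k$, and $\langle\eta_k,d\rangle=\int(1-f/v_k)Kd\,dx$. We have
$$1-\frac{f_1}{v_k}=e_k+b_k,\qquad b_k=\frac{y-f_1-y\,e_k^2}{v_k},\qquad |b_k|\le C(\delta+s_k^{1+\alpha}),$$
where the last bound uses (13). With $p_k=-\sum_{j\le k}(e_j+b_j)$, it follows that
$$\langle\xi_k,u_k-z\rangle\le(p_k,e_k)+Ck\delta^2. \tag{16}$$

Concavity gives $\varphi(t)\le\varphi(\delta)(1+t/\delta)$. Let $\rho$ be a sufficiently large fixed multiple of $\varphi(\delta)/\delta$. Then $\rho\ge1$, $\rho\delta\le C$, and (15) implies
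$$h(z)-h(u)\le\rho\delta+\rho\,|A(u-z)|\qquad(u\in X). \tag{17}$$
Since $h$ and the norm of $H$ are continuous, Fenchel duality [6, Chapter III] gives
$$\inf_u\{h(u)+\rho|A(u-z)|\}=\max_{|p|\le\rho}\,\inf_u\{h(u)-(p,A(u-z))\}.$$
Hence there is $p\in H$ with $|p|\le\rho$ and $h(z)-h(u)\le\rho\delta-(p,A(u-z))$ for all $u$.

Put $n_0=\lceil\rho/\delta\rceil$, fix an integer $L\ge1$, and let $\bar n=\min\{Ln_0,\hat k\}$. Constants may now depend on $L$. For $1\le k\le\bar n$, (3) and (16) give
$$0\le\Phi_k\le C\rho\delta+\varepsilon_k+(p_k-p,e_k). \tag{18}$$
Let $R_k=|p_k-p|$ and $M_k=\max\{\rho,R_0,\dots,R_k\}$. We show that $M_{\bar n}\le C\rho$. By (18),
$$R_k(R_k-R_{k-1})\le(p_k-p,p_k-p_{k-1})\le C\rho\delta+\varepsilon_k+R_k|b_k|.$$
If $M_k>M_{k-1}$, then $M_k=R_k>\rho\ge1$, and we may divide by $R_k$. So in all cases
$$M_k-M_{k-1}\le C(\delta+s_k^{1+\alpha})+\varepsilon_k. \tag{19}$$

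To control $s_k$, put
$$B_k=\Phi_k+\sum_{j>k}\varepsilon_j+2(\bar n-k)\delta^2\ge0 .$$
Then $B_0\le C$, and (7) and (14) give $B_{k-1}-B_k\ge g_k+r\ge cs_k^2$ for some $c>0$. By (18), the tail condition and $\rho\delta\le2L\rho^2/k$, we also have $B_k\le M_ks_k+C_1M_k^2/k$. Choose a constant $C_2\ge\max\{2C_1,8/c,B_0\}$. We claim that
$$B_k\le C_2M_k^2/k\qquad(1\le k\le\bar n). \tag{20}$$
This holds for $k=1$. If it first failed at $k\ge2$, then $s_k>C_2M_k/(2k)$, and so
$$B_{k-1}\ge B_k+cs_k^2>C_2M_k^2\Big(\frac1k+\frac2{k^2}\Big)\ge\frac{C_2M_{k-1}^2}{k-1},$$
a contradiction.

For $1\le k<\bar n$ and $k'=\min\{2k,\bar n\}$, it follows that $\sum_{k<j\le k'}s_j^2\le C\min\{1,M_k^2/k\}$. By Hölder's inequality,
$$\sum_{k<j\le k'}s_j^{1+\alpha}\le k^{(1-\alpha)/2}\Big(\sum_{k<j\le k'}s_j^2\Big)^{(1+\alpha)/2}\le Ck^{-\alpha/2}M_k .$$
Thus (19) gives
$$M_{k'}\le(1+Ck^{-\alpha/2})M_k+Ck\delta+\sum_{k<j\le k'}\varepsilon_j .$$
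Apply this for $k=1,2,4,\dots$, starting from $M_1\le C\rho$. The product of the factors is bounded, and we obtain $M_{\bar n}\le C(\rho+\bar n\delta+1)\le C\rho$.

We can now bound the stopping index. If $\hat k>n_0+1$, take $L=1$. Then (20) gives $\Phi_{n_0}\le C\rho\delta$, and (7) gives
$$(\tau-1)(\hat k-1-n_0)\delta^2\le C\rho\delta+C/n_0\le C\rho\delta.$$
So $\hat k\le Ln_0$ for some $L$ independent of $\delta$. With this $L$ we have $\bar n=\hat k$, and hence $|p_{\hat k}|\le C\rho$. Also $s_{\hat k}\le C\delta$ by (14). Now (10), (16) and (17) give $\mathcal E_{\hat k}\le C\rho\delta+\varepsilon_{\hat k}$, and (15) gives the bound for $\mathcal D(u_{\hat k})$.

For the last assertion we keep $\lambda$ explicit. Since $g_j\ge r$ for $j<\hat k$, inequality (7) for $g/\lambda$ yields
$$\Phi_k+g_k/\lambda\le h(z)+\sum_j\varepsilon_j+\delta^2/\lambda\qquad(1\le k\le\hat k).$$
If $\delta^2\le\lambda$, then $\|u_k\|\le C$ and $g_k\le C\lambda$, with $C$ independent of $\lambda$. By (13) and (14), $\|Ku_k-y\|_\infty\le C\lambda^{\alpha/2}$. This is at most $\frac12\operatorname{ess\,inf}y$ for small $\lambda$. □

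## 5 Necessity of the conditions

In the examples below, $X$ is a Hilbert space, $K$ is compact and injective, $\xi_0=0$ and $r(\delta)=\delta$. The first inclusion in (2) then reads $\frac12\|\xi_k-u_k\|^2\le\varepsilon_k$. We call a step *exact* if $\xi_k=u_k$. Such a step always exists, being the proximal point of $\xi_{k-1}$. To pass from $\lambda=1$ to a general $\lambda$, multiply $S$ and $r$ by $\lambda$.

### 5.1 Summability

Let $X=\ell^2$ and $Y=\ell^1$, indexed by $i\ge0$, with unit vectors $e_i$. Let $(Ku)(i)=2^{-i}u(i)$, let $S$ be the discrete Kullback–Leibler divergence, and let $y^\delta=y=e_0$. Then (A) holds, $z=e_0$, and on nonnegative sequences
$$g(u)=\gamma(u(0))+\sum_{i\ge1}2^{-i}u(i),\qquad\gamma(x)=x-1-\log x.$$
Define $x_0=0$ and $x_k>0$ by $x_k-x_{k-1}=1/x_k-1$. Then $x_k$ increases strictly to $1$, and $\gamma(x_k)$ decreases strictly to $0$.

Given $n,m\ge1$, put $u_k(0)=x_k$ and $u_k(i)=(\xi_{k-1}(i)-2^{-i})_+$ for $i\ge1$. Let
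$$\xi_k=u_k+\sqrt{2\varepsilon_k}\,e_{m+k}\quad(k<n),\qquad \xi_k=u_k\quad(k\ge n).$$
Note that $u_k(m+k)=0$. For $i\ge1$ we thus have $\eta_k(i)\le2^{-i}$, with equality when $u_k(i)>0$. Also $\eta_k(0)=\gamma'(x_k)$. So this is a run.

As $m\to\infty$, we have $g_k\to\gamma(x_k)$ uniformly in $k$, and $\|u_k\|^2\to x_k^2+2\sum_{j<n}\varepsilon_j$ for $k=n,n+1$. Choose $\delta_n$ with $\gamma(x_{n+1})<\tau\delta_n<\gamma(x_n)$, and then choose $m=m(n)$ large. We get $k_*=n$ and $\hat k=n+1$, and at both indices
$$\|u_k\|^2\to1+2\sum_j\varepsilon_j\qquad(n\to\infty).$$

Hence summability is necessary in part (a) of both theorems. The example also shows that, under (A) alone, no sequence of positive tolerances guarantees $\|u_n\|\to\|z\|$. So (B) cannot simply be omitted from (c).

### 5.2 The conditions on $\theta_n$ and $\sigma_n$

A run for smaller tolerances is also a run for larger ones. Replacing $\varepsilon_k$ by $\min\{\varepsilon_k,k^{-1/2}\}$ either changes finitely many terms, or leaves $k\varepsilon_k$, and hence $\theta_k$, unbounded. In the second case the construction below produces unbounded iterates. We may therefore assume $\varepsilon_k\le k^{-1/2}$.

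By a *block* we mean an objective $\|Tu-f\|$, where $T$ is an injective linear map from a finite dimensional Euclidean space to a finite dimensional normed space. Its noise level is $\|f\|$. Fix $n\ge2$ and let $I=\{j:n/2\le j\le n\}$.

*Block I (oscillation).* Take $b|u|$ on $\mathbb R$, with $b^2=\varepsilon/2$ and no noise. Suppose $\varepsilon_k\ge\varepsilon$. If $\xi_{k-1}=0$, then $(u_k,\xi_k)=(b,-b)$ satisfies (2). If $\xi_{k-1}=-b$, then $(u_k,\xi_k)=(-b,0)$ does. Both steps have residual $\varepsilon/2$.

*Block II (accumulation).* Suppose $c'\ge\max_{j\in I}\varepsilon_j$. For $j\in I$ put $b_j=\sqrt{2\varepsilon_j}$ and $a_j=b_j/(2(n+1-j))$. In $\mathbb R^I$ define $\alpha_0=0$ and
$$\alpha_l=\sum_{j\in I,\,j<l}a_je_j-b_le_l\qquad(l\in I\cup\{n+1\}),$$
where $b_{n+1}e_{n+1}$ is read as $0$. The objective is $\max_l|c'+\langle\alpha_l,u\rangle|$, with noise level $c'$.

Let $u_k=\xi_k=0$ for $k<n/2$, which is admissible because $\alpha_0=0$. For $n/2\le k\le n+1$ let
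$$u_k=\sum_{j\in I,\,j<k}\big(b_j-(k-j)a_j\big)e_j,\qquad\xi_k=u_k+b_ke_k .$$
Then $\xi_{k-1}-\xi_k=\alpha_k$ and $\frac12\|\xi_k-u_k\|^2\le\varepsilon_k$. Since $0\le u_k(j)\le b_j$, we have
$$-2c'\le\langle\alpha_l,u_k\rangle\le\langle\alpha_k,u_k\rangle\quad\text{for all }l,\qquad\langle\alpha_k,u_k\rangle\ge0 .$$
So the maximum at $u_k$ is attained for $l=k$, and $\alpha_k$ is a subgradient there. The residual at step $n+1$ is
$$c'+\tfrac12\sum_{j\in I}a_jb_j=c'+\frac{\theta_n}{2n}.$$

*Block III (noise amplification).* Take $|\kappa x-c|$ on $\mathbb R$, with $\kappa=\sqrt{c/n}$ and noise level $c$. Its exact run is $x_k=\min\{k,n\}\kappa$. Thus $x_k^2\ge nc/4$ for $k\ge n/2$, and $x_k^2=nc$ for $k\ge n$.

We add Block III to one of the other two, on the orthogonal sum of their domains and with the sum of their objectives. The noise levels add, and the two runs combine into a run. All steps not prescribed below are exact.

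For the index $k_*$, take $c=\theta_n/(16\tau^2n)$ and $c'=2\tau c$. There are two cases.

- If $\varepsilon_l>c'$ for some $l\in I$, use Block I with $\varepsilon=c'$ at step $l$. The noise level is $\delta=c$, and $g_l\ge\tau\delta$.
- Otherwise use Block II. The noise level is $\delta=c+c'$, and $g_{n+1}\ge c'+4\tau c'\ge\tau\delta$.

In both cases $k_*\ge n/2$. Hence either $k_*=\infty$ or
$$\|u_k\|^2\ge\frac{\theta_n}{64\tau^2}\qquad(k=k_*,\ k_*+1). \tag{21}$$

For the index $\hat k$ and nonincreasing tolerances, use Block I with $\varepsilon=\varepsilon_n$ at all steps $k\le n$, and take $\delta=c=\varepsilon_n/(2\tau)$. Then $\hat k>n$, and either $\hat k=\infty$ or
$$\|u_{\hat k}\|^2\ge\frac{n\varepsilon_n}{2\tau}. \tag{22}$$

It remains to assemble a single problem. Since $\varepsilon_k\le k^{-1/2}$, the noise levels and the operator norms of the combined blocks tend to zero as $n\to\infty$. Choose $n_i\to\infty$ along which $\theta_n$, respectively $n\varepsilon_n$, tends to its upper limit, and along which the noise levels $\delta_i$ decrease strictly. Let $T_i:X_i\to Y_i$ and $f_i$ describe the corresponding combined blocks. Put
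$$X=\Big(\bigoplus_iX_i\Big)_{\ell^2},\quad Y=\Big(\bigoplus_iY_i\Big)_{c_0},\quad K=\bigoplus_iT_i,\quad y=0,\quad y^{\delta_i}=f_i,$$
and $S(f,v)=\|f-v\|_Y$. Then $K$ is compact and injective, $z=0$, and (A) and (B) hold. The function $g^{\delta_i}$ dominates the objective of the $i$-th block and agrees with it on $X_i$. Therefore a run in that block, extended by zero, is a run for $g^{\delta_i}$.

By (21), stability fails if $\{\theta_n\}$ is unbounded, and strict convergence fails if $\theta_n\not\to0$. For nonincreasing tolerances, $\sigma_n$ is bounded, or tends to zero, exactly when $n\varepsilon_n$ has the same property. So (22) gives the corresponding statements for $\hat k$. This completes the proofs of Theorems 3.1 and 3.2. □

## 6 Conclusion

We have characterized the tolerances for which the dual norm based iteration and discrepancy rule of [15] are stable on their class of problems. Under the reflection inequality (B) and with zero initial subgradient, we have also characterized strict convergence, which identifies the limits as minimum norm solutions when the stopping index tends to infinity. This covers Gaussian and Laplace noise, and Poisson noise under (P). For Poisson noise, Theorem 4.2 adds a convergence rate. Two questions remain open here: the exact condition for the first crossing under (B) when the tolerances are not monotone, and Poisson rates without a lower bound on the computed intensities.

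## References

[1] M. Benning and M. Burger, *Modern regularization methods for inverse problems*, Acta Numerica 27, 1–111, 2018.

[2] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. 18, 15–26, 1975.

[3] C. Brune, A. Sawatzky and M. Burger, *Primal and dual Bregman methods with application to optical nanoscopy*, Int. J. Comput. Vis. 92, 211–229, 2011.

[4] M. Burger, E. Resmerita and L. He, *Error estimation for Bregman iterations and inverse scale space methods in image restoration*, Computing 81, 109–135, 2007.

[5] L. Condat and P. Richtárik, *Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent*, arXiv:2611.32428, 2026.

[6] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, SIAM, 1999.

[7] K. Frick and M. Grasmair, *Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities*, Inverse Problems 28, 2012; arXiv:1204.0771.

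[8] K. Frick, D. A. Lorenz and E. Resmerita, *Morozov's principle for the augmented Lagrangian method applied to linear inverse problems*, Multiscale Model. Simul. 9, 1528–1548, 2011.

[9] K. Frick and O. Scherzer, *Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method*, J. Integral Equations Appl. 22, 217–257, 2010.

[10] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, Proceedings of COLT, 2019.

[11] L. He, M. Burger and S. Osher, *Iterative total variation regularization with non-quadratic fidelity*, J. Math. Imaging Vision 26, 167–184, 2006.

[12] A. N. Iusem and E. Resmerita, *A proximal point method in nonreflexive Banach spaces*, Set-Valued Var. Anal. 18, 109–120, 2010.

[13] Q. Jin, *Landweber–Kaczmarz method in Banach spaces with inexact inner solvers*, arXiv:1603.07490, 2016.

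[14] Q. Jin and M. Zhong, *Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms*, Numer. Math. 127, 485–513, 2014.

[15] M. Jung, E. Resmerita and L. A. Vese, *Dual norm based iterative methods for image restoration*, UCLA CAM Report 09-88, 2009.

[16] B. K. Le, B. S. Mordukhovich and M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536, 2026.

[17] S. Osher, M. Burger, D. Goldfarb, J. Xu and W. Yin, *An iterative regularization method for total variation-based image restoration*, Multiscale Model. Simul. 4, 460–489, 2005.

[18] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proceedings of ICML, 2013.

[19] B. Sprung and T. Hohage, *Higher order convergence rates for Bregman iterated variational regularization of inverse problems*, arXiv:1710.09244, 2017.

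[20] F. Werner and T. Hohage, *Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data*, arXiv:1204.1669, 2012.
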